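\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsthm,mathtools,amssymb}

\DeclareMathOperator{\tra}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\vect}{vec}
\newcommand{\cl}[1]{\mathcal{#1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\tr}[1]{\tra[#1]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{thm}[prop]{Theorem}
\newtheorem{definition}[prop]{Definition}
\numberwithin{prop}{subsection}

\title{Recovery of mixed states by binary questions:\\
How many are needed, and in how many rounds?}
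\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary question about a density matrix $X$ asks whether $\tr{AX}>0$, for a self-adjoint matrix $A$ of our choice. Asking which of two complementary subspaces is closer to a vector is a special case from one-bit phase retrieval. We determine how many questions are needed to recover mixed states on a real or complex Hilbert space of sufficiently large even dimension $d$. If the questions are fixed in advance and $3\le k\le d$, then recovering all states of rank at most $k$ to a small accuracy $\delta$ in trace norm takes order $dk^{3/2}/\delta$ questions. The lower bound holds for every choice of questions, and it exceeds the prediction of a parameter count by the factor $\sqrt k$. A semidefinite program attains it. If a fraction $\tau$ of $m$ answers may be falsified, the optimal error has order $\min\{1,\sqrt k\,(dk/m+\tau)\}$. We then consider deterministic strategies that ask their questions in $r$ adaptive rounds and receive correct answers. At a fixed small accuracy in trace norm, the optimal number of questions for recovering all states is $d^{2+1/(3^r-1)}$, up to a factor $O((r\log d)^3)$. Thus one round needs order $d^{5/2}$ questions, and reducing this to order $d^2$ takes $(1+o(1))\log_3\log d$ rounds.
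\end{abstract}

\section{Introduction}\label{sec:intro}

We study the recovery of a state, that is, a positive semidefinite $d\times d$ matrix of trace one, from comparisons of its expectation values with thresholds. For states of rank one this is phase retrieval with one-bit quantization. For higher rank it is a one-bit version of low-rank matrix recovery and of quantum state tomography. The comparisons concern exact expectation values, so there is no sampling noise. The resource we count is the number of comparisons.

Domel-White and Bodmann \cite{DB} proposed to ask whether a unit vector is closer to a random subspace of dimension $d/2$ or to its orthogonal complement. They proved that order $\delta^{-2}d^2\log(d/\delta)$ such questions determine all states of rank one to accuracy $\delta$. They chose random subspaces because no optimal collection was apparent, and they expected that the dimension-dependent sensitivity of their bound to faulty answers could be reduced. For real vectors and thresholded Gaussian magnitudes, Chen and Yuan \cite{CY} later obtained the optimal order $d/\delta$ up to logarithms. This fits a familiar rule of one-bit sensing: the number of questions should be the number of parameters divided by the accuracy. The lower bounds behind this rule compare the number of possible answer strings with a covering number \cite{JLBB,ABK,FJ}.

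Our aim is to find the performance of the best possible questions for mixed states, with the error measured in trace norm, as is usual in tomography. For rank $k$ the rule predicts $dk/\delta$ questions. It is correct up to a logarithm for diagonal states: comparing each diagonal entry with the thresholds $(\delta/d)(1+\delta)^l$ gives accuracy $2\delta$ from $O(d\delta^{-1}\log(d/\delta))$ questions. We show that the rule fails for general states, however the questions are designed, and that it takes an unbounded number of adaptive rounds to restore it. In all results $d$ is even and larger than an absolute constant.

\emph{One round.} Let $3\le k\le d$. Suppose that $m$ questions are fixed in advance and that an adversary may falsify a fraction $\tau$ of the answers. The smallest worst-case error in trace norm over states of rank at most $k$ has order
\[
 \min\Big\{1,\ \sqrt k\Big(\frac{dk}{m}+\tau\Big)\Big\}.
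\]
In Hilbert--Schmidt norm it has order $\min\{1,(d/m)^{1/3},dk/m\}+\tau$. See Theorem~\ref{thm:one}. In particular, recovering all states to a small constant accuracy in trace norm takes order $d^{5/2}$ questions, and an amplification of faulty answers by $\sqrt d$ cannot be avoided. For $\tau=0$ the lower bounds also hold for the expected error of randomized questions at a single state. For $3\le k\le d/4$ and correct answers, the original questions of \cite{DB} are optimal up to a factor $\log(2k/\delta)$, although we give no efficient decoder for them (Theorem~\ref{thm:original}).

Upper bounds with the exponent $1/3$ and logarithmic losses are known for random hyperplanes \cite{DM,JMPS}. The closest lower bounds are due to Chen, Mazumdar and Yuan \cite{CMY}. They show, up to logarithms, that this exponent is sharp for approximately sparse vectors, with extensions to matrices and faulty answers, when the hyperplanes are independent and satisfy tail and small-ball assumptions. A related result for distance-preserving Gaussian tessellations is in \cite{DMS}. These bounds use the randomness of the questions and do not exclude a better design. Our bound applies to every design, uses only positive matrices of the prescribed rank, and loses no logarithm.

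\emph{Several rounds.} Now let a deterministic strategy ask its questions in $r$ rounds, each depending on the earlier answers, and let all answers be correct. For a fixed small accuracy in trace norm, the least number of questions that recovers all states is
\[
 d^{\,2+1/(3^r-1)}
\]
up to a factor $O((r\log d)^3)$. The first exponents are $5/2$, $17/8$ and $53/26$. Theorem~\ref{thm:rounds} treats every accuracy, and Corollary~\ref{cor:rounds} contains this special case. The upper bound moves the thresholds to the current estimate, an idea from \cite{BFNPW} that was applied to matrices in \cite{FL}. The main new point is the lower bound, which allows the matrices as well as the thresholds to be adaptive. Lower bounds on rounds in the different model of noisy real-valued matrix measurements appear in \cite{KW}.

One mechanism causes both effects. A randomly oriented component of rank $k$ moves every expectation value about $\sqrt k$ times less than a randomly oriented component of rank two with the same trace. Until the second component has been located, only a fraction $k^{-1/2}$ of the thresholds can be placed where they detect the first. With $r$ rounds, the same obstruction recurs along $r+1$ components of increasing rank.

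The remaining subsections of the introduction describe the model and the recovery program. Section~\ref{sec:upper} proves the upper bounds for one round, and Section~\ref{sec:lower} matches them. Section~\ref{sec:rounds} treats adaptive strategies.

\textbf{Notation:} The field $\F$ is $\R$ or $\C$. We write $\cl H$ for the real space of self-adjoint $d\times d$ matrices with inner product $\ip AB=\tr{AB}$, and $\cl H_0$ for its traceless part. The set of states of rank at most $k$ is $\cl D_k$. The trace, Hilbert--Schmidt and operator norms are $\norm\cdot_1$, $\norm\cdot_2$ and $\norm\cdot$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Logarithms without a subscript are natural. Throughout, $d$ is even and at least an absolute constant $d_0$.

\subsection{Binary Questions about States}\label{subsec:model}

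For $A\in\cl H$, let $\phi_A(X)=1$ if $\tr{AX}>0$, and $\phi_A(X)=0$ otherwise. Since states have trace one, $\phi_{A-tI}$ compares $\tr{AX}$ with the threshold $t$. The questions of \cite{DB} correspond to $A=2P-I$, with $P$ an orthogonal projection of rank $d/2$.

Every question takes that form after the dimension is doubled. Indeed, if $\norm A\le1$, then
\[
 \begin{pmatrix}A&(I-A^2)^{1/2}\\(I-A^2)^{1/2}&-A\end{pmatrix}
\]
is a traceless reflection whose inner product with $X\oplus0$ is $\tr{AX}$. So all our results can be read as statements about which of two complementary half-dimensional subspaces carries more of $X\oplus0$.

\begin{definition}
Given $A_1,\dots,A_m\in\cl H$, let $\Phi(X)=(\phi_{A_i}(X))_{i=1}^m$. For $\alpha\in\{1,2\}$ and $0\le\tau\le1$, the \emph{optimal one-round error} is
\[
 e_\alpha(m,k,\tau)=\inf_{\Phi,\Delta}\ \sup\big\{\norm{\Delta(b)-X}_\alpha:\ X\in\cl D_k,\ d_H(b,\Phi(X))\le\tau\big\}.
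\]
Here $\Delta:\{0,1\}^m\to\cl H$ is arbitrary, and $d_H$ is the normalized Hamming distance.
\end{definition}

It suffices to prove lower bounds for $\F=\R$. On real states a complex question agrees with its entrywise real part, and taking the real part of an estimate does not increase its error.

\subsection{Questions from Random Subspaces}\label{subsec:grid}

Let $P_1,\dots,P_\ell$ be independent, uniformly distributed orthogonal projections of rank $d/2$, and put $A_i=\sqrt d\,(2P_i-I)$. Given a reference state $X_0$, a scale $\eta>0$ and an integer $q\ge1$, we ask the $\ell q$ questions
\begin{equation}\label{eq:grid}
 \text{``Is }\ \tr{A_i(X-X_0)}>\rho\eta\Big(\frac{2l-1}{q}-1\Big)\text{?''}\qquad 1\le i\le\ell,\quad 1\le l\le q.
\end{equation}
The absolute constant $\rho$ is fixed in Lemma~\ref{lem:regular}. For one round we take $X_0=I/d$ and $\eta=1$.

\subsection{Recovery by Semidefinite Programming}

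Let $n_i$ be the number of positive answers received for $A_i$, and put $y_i=\rho\eta(2n_i/q-1)$. The estimate $\hat X$ is any solution of the least absolute deviation program
\begin{equation}\label{eq:LAD}\tag{LAD}
 \underset{Y}{\text{minimize}}\ \ \sum_{i=1}^\ell\abs{\tr{A_i(Y-X_0)}-y_i}
 \qquad\text{subject to}\quad Y\succeq0,\ \ \tr Y=1.
\end{equation}
Expectation values outside the range of the thresholds act as outliers. The program tolerates them for the same reason as in decoding by linear programming \cite{CT}.

\section{Error bounds for questions from random subspaces}\label{sec:upper}

This section has three steps.
\begin{enumerate}
\item[(1)] For matrices of small effective rank, a small set of measurements cannot carry much of the total absolute value.
\item[(2)] This property bounds the error of \eqref{eq:LAD}.
\item[(3)] A separate argument shows that for $k\le d/4$ and correct answers, the shifted thresholds can be dropped at a logarithmic cost in the number of questions.
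\end{enumerate}

\subsection{Uniform estimates for the measurements}

We use concentration on products of copies of $SO(d)$ or $U(d)$ \cite[Theorem 5.17]{Meckes}. If $f$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics, then
\begin{equation}\label{eq:haar}
 \PP\{f\ge\E f+t\}\le\exp(-cdt^2/L^2).
\end{equation}

\begin{lem}\label{lem:moments}
For $Z\in\cl H_0$, the variable $\tr{A_1Z}$ is centered, has variance at least $\norm Z_2^2$, and has subgaussian norm at most $C\norm Z_2$.
\end{lem}
\begin{proof}
The matrices $A_1$ and $-A_1$ have the same law. Conjugation acts irreducibly on $\cl H_0$, so the covariance of $A_1$ is a multiple of the identity there. The multiple is $\norm{A_1}_2^2/\dim\cl H_0\ge1$. Finally, $A_1=\sqrt d\,UJU^*$ for a fixed traceless reflection $J$ and a Haar matrix $U$. This is a $2\sqrt d$-Lipschitz function of $U$, so \eqref{eq:haar} applies.
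\end{proof}

For $s\ge1$, let $\cl K_s=\{Z\in\cl H_0:\norm Z_2\le1,\ \norm Z_1\le2\sqrt s\}$. The next proof follows the standard approach to $\ell_1$ embeddings, as in \cite{PV}.

\begin{lem}\label{lem:regular}
There are absolute constants $a,\rho,C_0>0$ such that for $\ell\ge C_0ds$ the following holds with probability at least $1-2e^{-c\ell}$. For all $Z,Z'\in\cl K_s$ with $\norm Z_2=1$, the set $S=\{i:\abs{\tr{A_iZ'}}>\rho\}$ satisfies
\begin{equation}\label{eq:regular}
 \sum_{i\notin S}\abs{\tr{A_iZ}}-\sum_{i\in S}\abs{\tr{A_iZ}}\ge a\ell.
\end{equation}
\end{lem}
\begin{proof}
Put $f_1(t)=\abs t$ and $f_2(t)=(\abs t-\rho/2)_+$. By Lemma~\ref{lem:moments} and H\"older's inequality, there is $a>0$ with $\E f_1(\tr{A_1Z})\ge4a\norm Z_2$. Choose $\rho$ so that $\E f_2(\tr{A_1Z})\le a/4$ on $\cl K_s$.

For a unit vector $x$, the variable $x^*A_ix=\tr{A_i(xx^*-I/d)}$ has bounded subgaussian norm. A $1/4$-net of the sphere with at most $9^{2d}$ points therefore gives $\E\norm{\sum_iA_i}\le C\sqrt{\ell d}$. Both $f_1$ and $f_2$ are $1$-Lipschitz and vanish at zero. Symmetrization and contraction \cite{BLM}, followed by trace duality, yield for $j=1,2$
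\[
 \E\sup_{Z\in\cl K_s}\Big|\frac1\ell\sum_if_j(\tr{A_iZ})-\E f_j(\tr{A_1Z})\Big|\le C\sqrt{ds/\ell}.
\]
Each supremum is a $2\sqrt{d/\ell}$-Lipschitz function of the underlying Haar matrices. If $C_0$ is large, \eqref{eq:haar} shows that both are at most $a/4$ with the stated probability.

On this event, $\sum_if_2(\tr{A_iM})\le a\ell/2$ for all $M\in\cl K_s$. Taking $M=Z'$ gives $\rho\abs S/2\le a\ell/2$. Taking $M=Z$ then gives $\sum_{i\in S}\abs{\tr{A_iZ}}\le a\ell$. The sum over all $i$ is at least $3a\ell$, which proves \eqref{eq:regular}.
\end{proof}

We call $A_1,\dots,A_\ell$ \emph{$s$-regular} if the conclusion of the lemma holds.

\subsection{Accuracy of the semidefinite program}

\begin{prop}\label{prop:refine}
Let $A_1,\dots,A_\ell$ be $s$-regular, and let $X,X_0$ be states with $(X-X_0)/\eta\in\cl K_s$. If at most a fraction $\tau$ of the answers to \eqref{eq:grid} are false, then
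\[
 \norm{\hat X-X}_2\le\max\{s^{-1/2},\ C\eta(q^{-1}+\tau)\}.
\]
If $\rank X\le s$, the term $s^{-1/2}$ can be omitted, and $\norm{\hat X-X}_1\le2\sqrt s\,\norm{\hat X-X}_2$.
\end{prop}
\begin{proof}
Let $S$ be the set associated with $Z'=(X-X_0)/\eta$, and put $\zeta_i=y_i-\tr{A_i(X-X_0)}$. With correct answers, $\abs{\zeta_i}\le\rho\eta/q$ for $i\notin S$. Each false answer changes one $y_i$ by $2\rho\eta/q$. Hence $\sum_{i\notin S}\abs{\zeta_i}\le\ell\rho\eta(q^{-1}+2\tau)$.

Let $Z=\hat X-X$. Optimality gives $\sum_i\abs{\tr{A_iZ}-\zeta_i}\le\sum_i\abs{\zeta_i}$. Applying the triangle inequality on $S$ and on its complement, we obtain
\[
 \sum_{i\notin S}\abs{\tr{A_iZ}}-\sum_{i\in S}\abs{\tr{A_iZ}}\le2\sum_{i\notin S}\abs{\zeta_i}.
\]
If $\norm Z_1\le2\sqrt s\norm Z_2$, the left side is at least $a\ell\norm Z_2$, so $\norm Z_2\le C\eta(q^{-1}+\tau)$. Otherwise $\norm Z_2<s^{-1/2}$, because $\norm Z_1\le2$.

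If $\rank X\le s$, then $Z$ has at most $s$ negative eigenvalues. As $Z$ is traceless, $\norm Z_1$ is twice the sum of their absolute values, and we are in the first case.
\end{proof}

\begin{thm}\label{thm:upper}
For $1\le k\le d$, $m\ge1$ and $0\le\tau\le1$,
\begin{align*}
 e_1(m,k,\tau)&\le C\min\{1,\sqrt k\,(dk/m+\tau)\},\\
 e_2(m,k,\tau)&\le C\big(\min\{1,(d/m)^{1/3},dk/m\}+\tau\big).
\end{align*}
\end{thm}
\begin{proof}
The estimate $I/d$ has error at most $2$ in both norms. For the other bounds, apply Proposition~\ref{prop:refine} with $X_0=I/d$, $\eta=1$, $\ell=\lceil C_0ds\rceil$ and $q=\lfloor m/\ell\rfloor$. The choice $s=k$ gives the bounds that contain $dk/m$. The choice $s=\lceil(m/d)^{2/3}\rceil$ gives the one that contains $(d/m)^{1/3}$. If $q=0$ for either choice, the corresponding bound already follows from the estimate $I/d$.
\end{proof}

\subsection{Comparison with the complementary subspace alone}

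The original questions of \cite{DB} use each subspace once, with the threshold $1/2$. To analyze them we need a lower bound on the probability that one question separates two matrices.

\begin{lem}\label{lem:sep}
If nonzero $X,Y\in\cl H_0$ form the angle $\vartheta$, then $\PP\{\phi_{A_1}(X)\ne\phi_{A_1}(Y)\}\ge c\sin\vartheta$.
\end{lem}
\begin{proof}
We may assume $Y=X\cos\vartheta+X'\sin\vartheta$ with $X,X'$ orthonormal. For a Haar orthogonal or unitary $U$, let
\[
 A=\sqrt d\,U\begin{pmatrix}I&0\\0&-I\end{pmatrix}U^*,\qquad
 B=\sqrt d\,U\begin{pmatrix}0&I\\I&0\end{pmatrix}U^*.
\]
For every $t$, the matrix $A\cos t+B\sin t$ has the law of $A_1$. Put $u=(\ip AX,\ip BX)$ and $v=(\ip AY,\ip BY)$. Then $\det(u,v)=\xi\sin\vartheta$, where $\xi=\ip{A\wedge B}{X\wedge X'}$. A random line through the origin separates two nonzero vectors of the plane with probability equal to their angle divided by $\pi$. Averaging over $t$, we see that the probability in the lemma is at least
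\begin{equation}\label{eq:angle}
 \frac{\sin\vartheta}{\pi}\,\E\frac{\abs\xi}{\abs u\abs v},
\end{equation}
with the convention $0/0=0$.

For a traceless skew-adjoint $\Omega$, define $w_\Omega\in\Lambda^2\cl H_0$ by $\ip{w_\Omega}{M\wedge M'}=\ip{[\Omega,M]}{M'}$. Under conjugation, $\Lambda^2\cl H_0$ is the sum of two inequivalent real irreducible representations, namely the space of these $w_\Omega$ and its orthogonal complement \cite{Wolf}. The map $M\mapsto[\Omega,M]$ has squared Hilbert--Schmidt norm $(d+2)\norm\Omega_2^2$ over $\R$ and $2d\norm\Omega_2^2$ over $\C$. Thus $\abs{w_\Omega}^2\ge d\norm\Omega_2^2/2$, while $\abs{\ip{w_\Omega}{M\wedge M'}}\le2\norm\Omega_2$ for orthonormal $M,M'$. It follows that a decomposable bivector has at most a fraction $8/d$ of its squared norm in the first summand.

The second summand has dimension at most $d^4/2$, and $\abs{A\wedge B}^2=d^4$. Schur's lemma gives $\E\xi^2\ge2(1-8/d)^2\ge1$. By Cauchy--Schwarz,
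\[
 1\le(\E\xi^2)^2\le\E\frac{\abs\xi}{\abs u\abs v}\cdot\E\big[\abs\xi^3\abs u\abs v\big].
\]
The last factor is bounded by Lemma~\ref{lem:moments}, so \eqref{eq:angle} is at least $c\sin\vartheta$.
\end{proof}

\begin{thm}\label{thm:original}
Let $1\le k\le d/4$, $0<\delta\le1$ and $D>0$. Suppose that
\[
 m\ge C\sqrt k\,\delta^{-1}\big(dk\log(2k/\delta)+D\big),
\]
and let $P_1,\dots,P_m$ be independent, uniformly distributed projections of rank $d/2$. With probability at least $1-e^{-D}$, any $X,Y\in\cl D_k$ with the same answers to all questions $2P_i-I$ satisfy $\norm{X-Y}_1\le\delta$.
\end{thm}
\begin{proof}
Let $\vartheta$ be the angle between $X-I/d$ and $Y-I/d$. For some real $\lambda$, the traceless part of $Z=X-\lambda Y$ has Hilbert--Schmidt norm at most $\sin\vartheta$. Since $\rank Z\le2k\le d/2$, its squared norm $\norm Z_2^2-\tr Z^2/d$ is at least $\norm Z_2^2/2$. Hence $\abs{1-\lambda}\le\norm Z_1\le2\sqrt k\sin\vartheta$, and $\norm{X-Y}_1\le4\sqrt k\sin\vartheta$. By Lemma~\ref{lem:sep}, if $\norm{X-Y}_1>\delta$, the set of projections separating $X$ and $Y$ has measure at least $\beta=c\delta/\sqrt k$.

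Writing $X=GG^*$ with $G\in\F^{d\times k}$ turns each question into a quadratic inequality in at most $2dk$ real variables. By Warren's theorem \cite{Warren}, any $n\ge2dk$ questions have at most $(Cn/dk)^{2dk}$ answer strings on $\cl D_k$. The family of separating sets therefore has VC dimension at most $Cdk$. By the $\epsilon$-net theorem \cite{BEHW}, a sample of size $C\beta^{-1}(dk\log(2/\beta)+D)$ meets all its members of measure at least $\beta$, with probability at least $1-e^{-D}$.
\end{proof}

\section{A lower bound for every fixed collection of questions}\label{sec:lower}

We work over $\R$ and make the state random instead of the questions. The argument consists of the following steps.
\begin{enumerate}
\item[(1)] We encode about $dp$ random signs in a component of rank $p$ and add an independent component of rank two. Each question is then rarely sensitive to the signs.
\item[(2)] An accurate estimate has to carry order $dp$ bits of information about the signs.
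\item[(3)] Comparing these facts gives the optimal error.
\end{enumerate}
We use two properties of a real random variable $\xi$ with log-concave density and standard deviation $\sigma$ \cite[Section 5]{LV}:
\begin{equation}\label{eq:logconcave}
 \text{its density is at most }1/\sigma,\qquad\PP\{\abs{\xi-\E\xi}>t\sigma\}\le e^{1-t}.
\end{equation}

\subsection{A random state with two scales}

Fix an integer $1\le p\le d/2$ and a number $0<\theta\le1$, and put $n=d-p$. Choose independently
\begin{itemize}
\item a uniform unit vector $z\in\C^d$, which defines a real state $H=\operatorname{Re}(zz^*)$ of rank at most two;
\item a Haar orthogonal matrix $(V\ V_\perp)$, where $V$ has $p$ columns;
\item an $n\times p$ matrix $\Xi$ of independent uniform signs.
\end{itemize}
Define
\begin{equation}\label{eq:ensemble}
 \Gamma=V+\frac{\theta}{\sqrt n}V_\perp\Xi,\qquad X=\frac H2+\frac{\Gamma\Gamma^T}{2p(1+\theta^2)}.
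\end{equation}
Then $X\in\cl D_{p+2}$. We write $\omega=(H,V,V_\perp)$ and $\bar X=\E[X\mid\omega]$.

\begin{lem}\label{lem:rare}
For every $A\in\cl H$, the conditional probability $\pi_A=\PP\{\phi_A(X)\ne\phi_A(\bar X)\mid\omega\}$ satisfies
\[
 \E\sqrt{\pi_A}\le72\,\theta/\sqrt p.
\]
\end{lem}
\begin{proof}
Multiples of the identity have constant answers, so we may assume that the traceless part $A_0$ of $A$ has $\norm{A_0}_2=1$. In an eigenbasis of $A$ we have $\tr{AH}=\sum_i\lambda_i\abs{z_i}^2$, and $(\abs{z_i}^2)_i$ is uniform on the simplex. Hence $\tr{AH}$ is log-concave with variance $1/(d(d+1))$. By \eqref{eq:logconcave}, given $(V,V_\perp)$, the variable $u=\tr{A\bar X}$ has density at most $3d$.

The fluctuation $\xi=\tr{A(X-\bar X)}=\tr{A_0(X-\bar X)}$ equals
\[
 \frac1{2p(1+\theta^2)}\Big(\frac{2\theta}{\sqrt n}\tr{\Xi^TV_\perp^TA_0V}+\frac{\theta^2}{n}\tr{V_\perp^TA_0V_\perp(\Xi\Xi^T-pI)}\Big).
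\]
Its conditional variance $\sigma^2$ given $\omega$ does not depend on $H$. The two terms are uncorrelated, $\E\norm{A_0V}_2^2=p/d$, and $n\ge d/2$. Therefore
\[
 \E\sigma^2\le\frac1{4p^2}\Big(\frac{4\theta^2p}{nd}+\frac{2\theta^4p}{n^2}\Big)\le\frac{4\theta^2}{pd^2}.
\]
Since $\xi$ has degree two in the signs, Bonami's inequality \cite{BLM} gives $\E[\xi^4\mid\omega]\le81\sigma^4$. A changed answer requires $\abs\xi\ge\abs u$, so $\sqrt{\pi_A}\le\min\{1,(3\sigma/u)^2\}$. The integral of this function over $u\in\R$ is $12\sigma$. We conclude that $\E\sqrt{\pi_A}\le36d\,\E\sigma\le72\theta/\sqrt p$.
\end{proof}

A bit that differs from a known value with probability $t$ has Shannon entropy at most $2\sqrt t$. Subadditivity of entropy thus gives, for any $m$ questions,
\begin{equation}\label{eq:entropy}
 \Ent(\Phi(X)\mid\omega)\le\frac{144\,m\theta}{\sqrt p},\qquad
 \E\,d_H(\Phi(X),\Phi(\bar X))\le\frac{72\,\theta}{\sqrt p}.
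\end{equation}

\subsection{The information required for recovery}

To treat both norms at once, put $L_p(M)=\min\{\norm M_1,\sqrt p\,\norm M_2\}$. Given $\omega$, consider the affine map
\[
 \Psi(Y)=2p(1+\theta^2)\theta^{-1}\sqrt n\;V_\perp^T(Y-H/2)V.
\]
It satisfies $\Psi(X)=\Xi$ and
\begin{equation}\label{eq:decode}
 \norm{\Psi(Y)-\Psi(Y')}_1\le4p\sqrt n\,\theta^{-1}L_p(Y-Y').
\end{equation}
We have $\norm\Xi_2^2=pn$ and $\E\tr{(\Xi^T\Xi)^2}\le2pn^2$. H\"older's inequality then gives
\begin{equation}\label{eq:signs}
 \norm\Xi_1\le p\sqrt n,\qquad\E\norm\Xi_1\ge p\sqrt{n/2}.
\end{equation}

\begin{lem}\label{lem:info}
There is an absolute constant $c>0$ with the following property. If $b$ is a finitely valued function of $X$ with $\Ent(b\mid\omega)\le cdp$, then $\E L_p(\Delta(b)-X)\ge\theta/8$ for every map $\Delta$.
\end{lem}
\begin{proof}
For a fixed matrix $M$, the function $f(\Xi)=\norm{M-\Xi}_1$ is convex and $\sqrt p$-Lipschitz. Symmetry of $\Xi$ implies $\E f\ge\E\norm\Xi_1$. Talagrand's concentration inequality for convex Lipschitz functions of independent signs \cite{BLM} gives $\E e^{\lambda(\E f-f)}\le e^{C\lambda^2p}$. By Jensen's inequality and optimization in $\lambda$, every event $\cl E$ of positive probability satisfies
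\[
 \E[f\mid\cl E]\ge\E\norm\Xi_1-C\sqrt{p\log(1/\PP(\cl E))}.
\]
Fix $\omega$. Apply this to the event that $b$ takes a given value, with $M=\Psi(\Delta(b))$. Averaging and using \eqref{eq:signs}, we obtain
\[
 \E\norm{\Psi(\Delta(b))-\Xi}_1\ge p\sqrt{n/2}-C\sqrt{p\Ent(b\mid\omega)}\ge p\sqrt n/2
\]
if $c$ is small. Now use \eqref{eq:decode}.
\end{proof}

\subsection{The optimal error for one round}

\begin{thm}\label{thm:one}
For $3\le k\le d$, $m\ge1$ and $0\le\tau\le1$,
\begin{align*}
 e_1(m,k,\tau)&\asymp\min\{1,\sqrt k\,(dk/m+\tau)\},\\
 e_2(m,k,\tau)&\asymp\min\{1,(d/m)^{1/3},dk/m\}+\tau.
\end{align*}
\end{thm}
\begin{proof}
The upper bounds are Theorem~\ref{thm:upper}. Fix the questions and an integer $1\le p\le\min\{k-2,d/2\}$.

First take $\theta=\min\{1,cdp^{3/2}/m\}$ with $c$ small. By \eqref{eq:entropy} and Lemma~\ref{lem:info}, every $\Delta$ has expected error at least $\theta/8$ in trace norm and $\theta/(8\sqrt p)$ in Hilbert--Schmidt norm, even with correct answers.

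If $\tau>0$, take instead $\theta=\min\{1,\tau\sqrt p/500\}$. Let $X'$ be the state \eqref{eq:ensemble} with $-\Xi$ in place of $\Xi$. By \eqref{eq:entropy} and Markov's inequality, $d_H(\Phi(X),\Phi(X'))>\tau$ has probability less than $0.3$. By \eqref{eq:signs}, the event $\norm\Xi_1\ge p\sqrt n/2$ has probability greater than $0.4$. Since $\Psi(X)-\Psi(X')=2\Xi$, inequality \eqref{eq:decode} provides a realization with
\[
 d_H(\Phi(X),\Phi(X'))\le\tau,\qquad L_p(X-X')\ge\theta/4.
\]
The string $\Phi(X)$ is admissible for both states. The worst-case errors are therefore again at least $\theta/8$ and $\theta/(8\sqrt p)$.

Together, the two cases show that
\[
 e_1\ge c\min\{1,\sqrt p\,(dp/m+\tau)\},\qquad e_2\ge c\min\{p^{-1/2},\,dp/m+\tau\}.
\]
For $e_1$, choose $p=\min\{k-2,d/2\}\ge k/3$. For $e_2$, the choice $p=1$ gives $e_2\ge c\tau$, and the choice $p=\min\{k-2,d/2,\lceil(m/d)^{2/3}\rceil\}$ gives the other term.
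\end{proof}

\begin{cor}\label{cor:one}
There is an absolute $\delta_0>0$ such that for $3\le k\le d$ and $0<\delta\le\delta_0$, the least $m$ with $e_1(m,k,0)\le\delta$ has order $dk^{3/2}/\delta$. The same order is necessary if the questions and the recovery map are random and one only requires $\E\norm{\hat X-X}_1\le\delta$ for each fixed $X\in\cl D_k$.
\end{cor}
\begin{proof}
The first assertion follows from the theorem. For the second, note that the first part of its proof bounds the average error over a distribution of states that does not depend on the questions. Apply Fubini's theorem.
\end{proof}

\section{From one round to several rounds}\label{sec:rounds}

An \emph{$r$-round strategy} asks $r$ finite lists of questions. Each list is a deterministic function of the answers to the earlier lists. The \emph{cost} of the strategy is the largest total number of questions it can ask. In this section all answers are correct and the state may have any rank.

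For $N\ge d$, define
\[
 \eta_0=1,\qquad\eta_j=\min\Big\{\Big(\frac{d\,\eta_{j-1}}N\Big)^{1/3},\ \frac{d^2\eta_{j-1}}N\Big\}.
\]
This sequence is nonincreasing, and the recursion is equivalent to
\begin{equation}\label{eq:chain}
 d\,\min\{d,\eta_j^{-2}\}\,\frac{\eta_{j-1}}{\eta_j}=N.
\end{equation}
As $N$ increases from $d$ to infinity, $\eta_r$ decreases continuously and strictly from $1$ to $0$. For $0<\epsilon\le1$, let $N_r(\epsilon)$ be the value of $N$ with $\eta_r=\epsilon$. Solving \eqref{eq:chain} gives
\begin{equation}\label{eq:Nr}
 N_r(\epsilon)=d\,\epsilon^{-2/(1-3^{-r})}\qquad\text{for }d^{-1/2}\le\epsilon\le1.
\end{equation}

We show that $N_r(\epsilon)$ is essentially the optimal cost of accuracy $\epsilon$ in Hilbert--Schmidt norm. The lower bound comes from an adversary who builds the state one scale at a time.
\begin{enumerate}
\item[(1)] In each round, a random perturbation moves the state away from most of the new thresholds.
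\item[(2)] Later perturbations are damped in the directions of the few remaining questions.
\item[(3)] A change of scale on a subspace of small dimension keeps this damping from destroying positivity.
\end{enumerate}
Treating close and distant thresholds separately, and moving in the kernel of the close ones, is the device used in \cite{CMY} for one round of random questions. It is also familiar from discrepancy theory \cite{LM}. Here the questions are arbitrary and the perturbed matrix must remain a state, which makes step (3) necessary.

\subsection{Spreading out a list of constraints}

We again work over $\R$. Given a list $B_1,\dots,B_t\in\cl H$ and a $d\times d$ matrix $R$, define a positive semidefinite operator on $\cl H$ by
\[
 \cl M_R(M)=\sum_{i=1}^t\ip{R^TB_iR}{M}\,R^TB_iR.
\]
Let $(E_a)$ be an orthonormal eigenbasis of $\cl M_R$ with eigenvalues $\mu_a$, and put
\[
 \Theta_R=\sum_a\frac{\mu_a}{1+\mu_a}E_a^2.
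\]
Since $\cl M_R$ has rank at most $t$, we have $\tr{\Theta_R}\le t$. The next lemma controls the operator norm of $\Theta_R$. Its proof maximizes a determinant, in the manner of Lewis's change of density \cite{Lewis}.

\begin{lem}\label{lem:flat}
For every list $B_1,\dots,B_t$ and every $\kappa>0$, there is a symmetric matrix $T$ with
\[
 0\prec T\preceq I,\qquad\rank(I-T)\le t/\kappa,\qquad\Theta_T\preceq\kappa I.
\]
\end{lem}
\begin{proof}
Maximize
\[
 f(T)=4\kappa\log\abs{\det T}-\log\det(\Id+\cl M_T)
\]
over all matrices with $\norm T\le1$. The maximum is attained at an invertible matrix, since $f$ tends to $-\infty$ at singular ones. The Gram matrix of the $T^TB_iT$ depends only on $TT^T$, and hence so does $f$. We may thus take the maximizer symmetric and positive definite.

Let $Q$ be symmetric, and put $\cl Q(M)=QM+MQ$. The derivative of $\cl M_{T(I+hQ)}$ at $h=0$ is $\cl Q\cl M_T+\cl M_T\cl Q$. Therefore
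\[
 \frac{d}{dh}\Big|_{h=0}f(T(I+hQ))=4\kappa\tr Q-2\sum_a\frac{\mu_a}{1+\mu_a}\ip{E_a}{\cl Q(E_a)}=4\tr{Q(\kappa I-\Theta_T)}.
\]
For small $h>0$, the direction $Q=-vv^T$ is admissible for every vector $v$. This gives $\Theta_T\preceq\kappa I$. The projection $Q$ onto the range of $I-T$ is also admissible. This gives $\kappa\rank(I-T)\le\tr{Q\Theta_T}\le t$.
\end{proof}

\subsection{Damped Wishart perturbations}

We recall the bound for matrix Gaussian series \cite[Theorem 4.1.1]{Tropp}. If $M$ is a $d_1\times d_2$ matrix with centered, jointly Gaussian entries, then
\begin{equation}\label{eq:series}
 \E\norm M\le\sqrt{2\log(d_1+d_2)}\,\max\{\norm{\E MM^T},\norm{\E M^TM}\}^{1/2}.
\end{equation}
We apply it twice after decoupling, as in the iterated Khintchine inequality of \cite{HP}.

\begin{lem}\label{lem:chaos}
Let $(E_a)$ be orthonormal in $\cl H$, let $0\le\lambda_a\le1$, and suppose that $\sum_a\lambda_aE_a^2\preceq\kappa I$. Put $\cl L(M)=\sum_a\lambda_a\ip{E_a}ME_a$. If $G$ is a standard Gaussian $d\times k$ matrix with $k\le d$, then
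\[
 \E\norm{\cl L(GG^T-kI)}\le C(\sqrt{k\kappa}+\kappa)\log d.
\]
\end{lem}
\begin{proof}
Let $G'$ be an independent copy of $G$. By Jensen's inequality and a rotation of the pair $(G,G')$, the expectation is at most
\[
 \E\norm{\cl L(GG^T-G'G'^T)}=\E\norm{\cl L(GG'^T+G'G^T)}=2\,\E\Big\|\sum_a\lambda_a\tr{G'^TE_aG}\,E_a\Big\|.
\]
Given $G$, the last sum is a symmetric Gaussian matrix. The expectation of its square is $M^TM$, where
\[
 M=\sum_a\lambda_a\vect(E_aG)\otimes E_a
\]
has size $d^2k\times d$. By \eqref{eq:series}, it suffices to show that $\E\norm M\le C(\sqrt{k\kappa}+\kappa)\sqrt{\log d}$.

The matrix $M$ is linear in $G$, and
\[
 \E M^TM=k\sum_a\lambda_a^2E_a^2,\qquad\E MM^T=I_k\otimes\Big(\sum_a\lambda_aE_a\otimes E_a\Big)^2.
\]
The first matrix has norm at most $k\kappa$. The second has norm at most $\kappa^2$, because $\pm2E_a\otimes E_a\preceq E_a^2\otimes I+I\otimes E_a^2$. A second application of \eqref{eq:series} finishes the proof.
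\end{proof}

Fix a list $(B_i)$, an invertible matrix $R$ with $\norm R\le1$, a number $\gamma>0$ and an integer $2\le k\le d$. Put $\cl S=(\Id+\cl M_R)^{-1/2}$ and
\begin{equation}\label{eq:perturb}
 Y=\frac{\gamma}{\sqrt k}(GG^T-kI),\qquad Z=R\,\cl S(Y)\,R^T,\qquad\nu(A)=\norm{\cl S(R^TAR)}_2.
\end{equation}

\begin{lem}\label{lem:perturb}
There is an absolute constant $c_1>0$ such that the objects in \eqref{eq:perturb} have the following properties.
\begin{enumerate}
\item[(a)] The function $\nu$ is a norm with $\nu(A)\le\norm A_2$ and $\nu(B_i)\le1$. It does not increase if the list is extended, or if $R$ is replaced by $RT$ with $\norm T\le1$.
\item[(b)] For $A\ne0$, the variable $\tr{AZ}$ is centered and log-concave, with standard deviation $\sqrt2\,\gamma\,\nu(A)$.
\item[(c)] If $\Theta_R\preceq c_1k(\log d)^{-2}I$, then $\norm{Y-\cl S(Y)}\le\gamma\sqrt k$ with probability at least $9/10$. On this event, $Z\succeq-2\gamma\sqrt k\,I$.
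\end{enumerate}
\end{lem}
\begin{proof}
Both $R$ and $\cl S$ are invertible, so $\nu$ is a norm. The other claims in (a) follow from the least squares identity
\[
 \nu(A)^2=\min_{x\in\R^t}\ \Big\|R^T\Big(A-\sum_ix_iB_i\Big)R\Big\|_2^2+\sum_ix_i^2.
\]
For (b), write $\tr{AZ}=\ip{\cl S(R^TAR)}Y$ and diagonalize $\cl S(R^TAR)$. This expresses $\tr{AZ}$ as a linear combination of independent centered $\chi^2_k$ variables. They have variance $2k$ and are log-concave because $k\ge2$.

The operator $\Id-\cl S$ has eigenvalues $1-(1+\mu_a)^{-1/2}\le\mu_a/(1+\mu_a)$. For small $c_1$, Lemma~\ref{lem:chaos} gives $\E\norm{Y-\cl S(Y)}\le\gamma\sqrt k/10$. Markov's inequality proves the first claim in (c). The second follows from $Y\succeq-\gamma\sqrt k\,I$ and $RR^T\preceq I$.
\end{proof}

\subsection{The optimal cost for a given number of rounds}

\begin{thm}\label{thm:rounds}
Let $r\ge1$, $0<\epsilon\le1$ and $N=N_r(\epsilon)$.
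\begin{enumerate}
\item[(a)] There is an $r$-round strategy of cost at most $CrN$, using \eqref{eq:LAD} once per round, with $\norm{\hat X-X}_2\le\epsilon$ for every state $X$. If $\epsilon\ge d^{-1/2}$, cost $CN$ suffices.
\item[(b)] For every $r$-round strategy of cost at most $cN/(r\log N)^3$, there are states $X,X'$ that give the same answers throughout and satisfy
\[
 \norm{X-X'}_2\ge c\epsilon,\qquad\norm{X-X'}_1\ge c\min\{1,\sqrt d\,\epsilon\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}[Proof of (a)]
Suppose that a state $X_0$ with $\norm{X-X_0}_2\le\eta$ is known, and let $\eta'\le\eta$. Put $s=\min\{d,\lceil\eta'^{-2}\rceil\}$. Since $\norm{X-X_0}_1\le\min\{2,\sqrt d\,\eta\}$, we have $(X-X_0)/\eta\in\cl K_s$. Fix an $s$-regular family of size $\lceil C_0ds\rceil$ and take $q=\lceil C\eta/\eta'\rceil$. By Proposition~\ref{prop:refine}, whose rank condition is automatic if $s=d$, one round of at most
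\begin{equation}\label{eq:stepcost}
 Cd\,\min\{d,\eta'^{-2}\}\,\eta/\eta'
\end{equation}
questions reduces the error to $\eta'$. Start from $I/d$ and follow the scales $\eta_0,\dots,\eta_r$. By \eqref{eq:chain}, each round costs at most $CN$.

If $\epsilon\ge d^{-1/2}$, follow instead the scales $\min\{1,2^{r-j}\eta_j\}$, and skip the rounds whose target is $1$. Round $j$ then costs at most $C4^{j-r}N$, and these costs sum to at most $CN$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $m$ be the cost. We ignore questions with $A=0$.

\emph{Parameters.} Put $K=4\log N$. For $0\le j\le r$, let
\[
 k_j=\max\big\{2,\lfloor\min\{\eta_j^{-2},d/100\}\rfloor\big\},\qquad
 \kappa_j=\frac{c_1k_j}{(\log d)^2},\qquad
 \gamma_j=\begin{cases}\eta_j/(12r),&j<r,\\ \epsilon/12,&j=r.\end{cases}
\]
The $k_j$ are nondecreasing, and $\min\{d,\eta_j^{-2}\}/200\le k_j\le\min\{d/100,2\eta_j^{-2}\}$. Consequently,
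\begin{equation}\label{eq:sums}
 \sum_{j=0}^r\gamma_j\sqrt{k_j}\le\frac14,\qquad\sum_{l=j}^r\gamma_l\le\frac{\eta_j}6.
\end{equation}

\emph{Construction.} We build matrices $W_0,\dots,W_{r+1}$, and for $0\le j\le r$ lists $\cl B_j$ and invertible contractions $R_j$. The pair $(\cl B_j,R_j)$ will satisfy $\Theta_{R_j}\preceq\kappa_jI$. A question $A$ of round $j$ will receive the answer $\phi_A(W_j)$. We start with $W_0=R_0=I$ and the empty list.

Suppose that $W_j$, $\cl B_j$ and $R_j$ are fixed. Then the first $j$ rounds have been answered, so for $j<r$ the questions of round $j+1$ are fixed as well. Define $Y_j,Z_j,\nu_j$ and $\cl S_j$ by \eqref{eq:perturb}, using $\cl B_j,R_j,\gamma_j,k_j$ and a fresh Gaussian matrix $G_j$. Put $W_{j+1}=W_j+Z_j$. By Lemma~\ref{lem:perturb}, \eqref{eq:logconcave} and Chebyshev's inequality, each of the following events has probability at least $9/10$:
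\begin{enumerate}
\item[(i)] $\norm{Y_j-\cl S_j(Y_j)}\le\gamma_j\sqrt{k_j}$;
\item[(ii)] $\abs{\tr{AZ_j}}\le K\gamma_j\nu_j(A)$ for each of the at most $N$ questions $A$ of rounds $1,\dots,j$;
\item[(iii)] $\abs{\tr{Z_j}}\le5\gamma_j\sqrt d$.
\end{enumerate}

Let $j<r$. Call a question $A$ of round $j+1$ \emph{close} if $\abs{\tr{AW_{j+1}}}\le K\eta_{j+1}\nu_j(A)$. By the density bound in \eqref{eq:logconcave}, this has probability at most $\sqrt2K\eta_{j+1}/\gamma_j\le17Kr\eta_{j+1}/\eta_j$. So with probability at least $9/10$, the number $t_{j+1}$ of close questions satisfies
\begin{equation}\label{eq:close}
 t_{j+1}\le170\,Krm\,\eta_{j+1}/\eta_j.
\end{equation}
Almost surely, $\tr{AW_{j+1}}\ne0$ for all questions of this round. Fix a realization of $G_j$ that has this property and satisfies (i)--(iii) and \eqref{eq:close}.

To obtain $\cl B_{j+1}$, append to $\cl B_j$ a multiple $\beta_AA$ of each close question, with $\beta_A>K\eta_{j+1}/\abs{\tr{AW_{j+1}}}$. Apply Lemma~\ref{lem:flat} with $\kappa_{j+1}$ to the matrices $R_j^TBR_j$, $B\in\cl B_{j+1}$. Call the result $T_{j+1}$, and put $R_{j+1}=R_jT_{j+1}$. Then $\Theta_{R_{j+1}}\preceq\kappa_{j+1}I$, as required. By Lemma~\ref{lem:perturb}(a), we have $\nu_{j+1}\le\nu_j$, and $\nu_{j+1}(A)\le1/\beta_A$ for close questions. Hence
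\begin{equation}\label{eq:margin}
 \abs{\tr{AW_{j+1}}}>K\eta_{j+1}\nu_{j+1}(A)\qquad\text{for every question $A$ of round $j+1$.}
\end{equation}

\emph{The last perturbation.} By \eqref{eq:chain} and \eqref{eq:close},
\[
 t_j/\kappa_j\le Cr(\log N)^3\,dm/N\qquad(1\le j\le r).
\]
Since the $\kappa_j$ are nondecreasing, Lemma~\ref{lem:flat} and the assumption on $m$ give
\[
 \sum_{j=1}^r\rank(I-T_j)\le\sum_{j=1}^r\frac{t_1+\dots+t_j}{\kappa_j}\le C(r\log N)^3\frac{dm}N\le\frac d4.
\]
Thus $\cl V=\bigcap_j\ker(I-T_j)$ has dimension at least $3d/4$, and $R_r^Tv=v$ for $v\in\cl V$. This subspace is fixed before $G_r$ is drawn.

For $n\ge k$, the least singular value of a standard Gaussian $n\times k$ matrix is at least $\sqrt n-\sqrt k-u$ with probability at least $1-e^{-u^2/2}$ \cite{DS}. As $k_r\le d/100$, with probability at least $9/10$ the projection of $G_r$ onto $\cl V$ has all $k_r$ singular values at least $\sqrt{d/2}$. Fix a realization of $G_r$ with this property and with (i)--(iii).

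\emph{Two states with the same answers.} By (i), Lemma~\ref{lem:perturb}(c) and \eqref{eq:sums}, we have $W_j\succeq I/2$ for all $j$. By (iii) and \eqref{eq:sums}, $\tr{W_j}\le2d$. Define the states
\[
 X=W_r/\tr{W_r},\qquad X'=W_{r+1}/\tr{W_{r+1}}.
\]
For a question $A$ of round $j$, property (ii), the monotonicity of the $\nu_l$, \eqref{eq:sums} and \eqref{eq:margin} give
\[
 \sum_{l=j}^r\abs{\tr{AZ_l}}\le K\nu_j(A)\sum_{l=j}^r\gamma_l<\abs{\tr{AW_j}}.
\]
So $\phi_A(X)=\phi_A(X')=\phi_A(W_j)$. By induction on the rounds, both states produce exactly the questions and answers of the construction.

\emph{Their distance.} Write $\gamma=\gamma_r$ and $k=k_r$. The compressions of $Z_r$ and $\cl S_r(Y_r)$ to $\cl V$ agree. By (i), the choice of $G_r$ and eigenvalue interlacing, $Z_r$ has $k$ eigenvalues that are at least
\[
 \gamma k^{-1/2}(d/2-k)-\gamma\sqrt k\ge\frac{\gamma d}{4\sqrt k}.
\]
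Therefore $\norm{Z_r}_2\ge\gamma d/4$ and $\norm{Z_r}_1\ge\gamma\sqrt k\,d/4$. Now
\[
 X'-X=\frac{Z_r-\tr{Z_r}X}{\tr{W_{r+1}}},
\]
and by (iii) both norms of $\tr{Z_r}X$ are at most $5\gamma\sqrt d\le\gamma d/8$. We conclude that $\norm{X'-X}_2\ge\gamma/16$ and $\norm{X'-X}_1\ge\gamma\sqrt k/16$. Since $\gamma=\epsilon/12$ and $k\ge\min\{d,\epsilon^{-2}\}/200$, the proof is complete.
\end{proof}

\begin{cor}\label{cor:rounds}
There is an absolute $\delta_0>0$ such that the following hold for all $r\ge1$.
\begin{enumerate}
\item[(a)] For $d^{-1/2}\le\epsilon\le\delta_0$, the least cost $m$ of an $r$-round strategy that recovers all states to accuracy $\epsilon$ in Hilbert--Schmidt norm satisfies
\[
 c\,(r\log d)^{-3}\,d\,\epsilon^{-2/(1-3^{-r})}\le m\le C\,d\,\epsilon^{-2/(1-3^{-r})}.
\]
\item[(b)] For $0<\delta\le\delta_0$, the least cost $m$ for accuracy $\delta$ in trace norm satisfies
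\[
 c\,(r\log d)^{-3}\,d^{\,2+1/(3^r-1)}\le m\le C\,\delta^{-1}d^{\,2+1/(3^r-1)}.
\]
\item[(c)] Fix $0<\delta\le\delta_0$ and $B\ge C/\delta$. As $d\to\infty$, the least number of rounds in which $Bd^2$ questions recover all states to accuracy $\delta$ in trace norm is $(1+o(1))\log_3\log d$. No number of rounds allows fewer than $cd^2$ questions.
\end{enumerate}
\end{cor}
\begin{proof}
Part (a) follows from \eqref{eq:Nr} and Theorem~\ref{thm:rounds}, with a constant multiple of $\epsilon$ in the lower bound. The lower bound in (b) is Theorem~\ref{thm:rounds}(b) with $\epsilon=d^{-1/2}$. For the upper bound, use the strategy for this $\epsilon$ and replace its last target by $\delta/\sqrt d$. By \eqref{eq:stepcost}, this multiplies the bound on the cost of the last round by $1/\delta$.

In (c), the choice $r=\lceil\log_3(1+\log d)\rceil$ gives $d^{1/(3^r-1)}\le e$, so this many rounds suffice. Conversely, if $r\le\log d$ rounds suffice, then (b) gives
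\[
 \frac{\log d}{3^r-1}\le\log(B/c)+6\log\log d,
\]
and hence $r\ge(1-o(1))\log_3\log d$. Finally, the answers to any strategy of cost $m$ have entropy at most $m\log2$. Lemma~\ref{lem:info} with $p=d/2$ and $\theta=1$ then gives $m\ge cd^2$.
\end{proof}

For $r=1$, Theorem~\ref{thm:one} removes the logarithmic factor from these bounds. For $r\ge2$ we have not removed it, and our lower bound does not cover randomized strategies that only have to succeed on each fixed state with high probability.

\end{document}
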